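# Inserting One Eigenvalue into the β-Jacobi Ensemble: A Phase Transition at β = 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance samplers for the β-Jacobi ensemble draw $n-1$ eigenvalues from the next smaller ensemble and add one more. We ask how well such a scheme can reproduce the $n$-point ensemble itself, if the new eigenvalue may be placed by any rule. Let $\kappa_n$ be the supremum, over all couplings, of the probability that the smaller spectrum is contained in the larger. For fixed $\beta$ and a fixed Jacobi weight, we prove that $\kappa_n$ stays bounded away from zero exactly when $\beta<8$. At $\beta=8$ we obtain $\log\kappa_n\sim-(\frac{3\pi^2}{4}\log n)^{1/3}$. For $\beta>8$ we obtain $\kappa_n=n^{1-\beta/8+o(1)}$, and every coupling displaces polynomially many eigenvalues with probability tending to one.

**AMS Classification Subjects 2020:** 60B20, 60G55, 65C05

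## 1. Introduction

For $\beta=1$, the β-Jacobi ensemble is the null distribution of the roots in MANOVA and canonical correlation analysis. The cases $\beta=2,4$ are the complex and quaternion analogues. For arbitrary $\beta>0$ it is a logarithmic gas at inverse temperature $\beta$, and it can be simulated with the matrix model of Killip and Nenciu [11].

Samplers for its rare events add one eigenvalue to a smaller spectrum. Jiang, Leder and Xu [7] used this construction for the β-Laguerre ensemble. Ma and Wang [15] developed it for the Jacobi ensemble: they sample $\mathcal J_{n-1}(p_1-1,p_2-1)$, put one point on top, and compare the result with $\mathcal J_n(p_1,p_2)$ conditioned on a large top eigenvalue.

In these works the added point is an outlier, which leaves a more basic question. Suppose that no rare event is imposed, and that the new eigenvalue may be placed anywhere after inspecting the old ones. Can the result pass for the larger ensemble, or does the repulsion force the old eigenvalues to move?

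For $\beta=2$ nothing has to move, by the domination theorem for determinantal processes of Lyons [14] and Goldman [6]; see also Tripathi [18]. For general $\beta$, the corners process of Borodin and Gorin [4] couples consecutive sizes, but its levels interlace strictly and share no points. Nikeghbali [17] recently gave a deletion description, for every $\beta$, of the number of eigenvalues above an observed one. That result concerns counts and does not couple the configurations. We know of no earlier estimate of the optimal containment probability for $\beta>2$.

The ensemble $\mathcal J_n(p_1,p_2)$ has density on $[0,1]^n$ proportional to
$$
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^n x_i^{r_1-1}(1-x_i)^{r_2-1},\qquad r_i=\frac{\beta(p_i-n+1)}2 .
$$
Passing to $\mathcal J_{n-1}(p_1-1,p_2-1)$ leaves $r_1,r_2$ unchanged. **Throughout, $\beta,r_1,r_2>0$ are fixed.** We write $G_n$ for the law of the $n$-point spectrum, viewed as a set, and $\mathbb E_n$ for its expectation.

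We show that the answer changes at $\beta=8$, and we find the rate of decay at and above this value.

## 2. Insertion Probability Estimation

### 2.1. Basic insertion samplers

An *insertion sampler* draws $X\sim G_{n-1}$, then draws a point $y$ from an arbitrary law depending on $X$, and returns $X\cup\{y\}$. Let $L_n$ denote the law of its output. Define
$$
\kappa_n=\sup\{\mathbb P(X\subset Y):\ X\sim G_{n-1},\ Y\sim G_n\}.
$$
Then
$$
\inf_{L_n}\ \sup_A|L_n(A)-G_n(A)|=1-\kappa_n. \tag{2.1}
$$
One inequality follows by maximally coupling the output with $Y\sim G_n$. For the other, start from any coupling $(X,Y)$. Insert the point of $Y\setminus X$ when $X\subset Y$, and an independent uniform point otherwise.

### 2.2. The optimal insertion probability

**Theorem 1.** *Fix $\beta,r_1,r_2>0$ and let $n\to\infty$.*

1. *If $\beta<8$, then $\inf_{n\ge2}\kappa_n>0$.*
2. *If $\beta=8$, then*
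$$
\kappa_n=\exp\Big\{-(1+o(1))\Big(\frac{3\pi^2}{4}\log n\Big)^{1/3}\Big\}.
$$
3. *If $\beta>8$, then $\kappa_n=n^{1-\beta/8+o(1)}$.*
4. *If $\beta>8$ and $\varepsilon>0$, then, uniformly over all couplings of $X\sim G_{n-1}$ and $Y\sim G_n$,*
$$
\mathbb P\big(|X\setminus Y|\ge n^{1-\sqrt{8/\beta}-\varepsilon}\big)\longrightarrow1 .
$$

*Assertions 1 and 3 also hold with $\kappa_n$ replaced by the acceptance probability $a_n$ of Algorithm 1 below.*

**Remark 2 (Why 8).** The logarithm of the modulus of the characteristic polynomial, centred and smoothed at the scale of the spacings, ranges roughly between $\pm\sqrt{2/\beta}\log n$. For the circular ensemble see Chhaibi, Madaule and Najnudel [5]. A new zero lowers this field locally by $\log n$. Such a drop fits inside the range when $2\sqrt{2/\beta}>1$.

**Remark 3 (Methods).** We compare the field with a Gaussian one by loop equations, following Johansson [8] and Lambert [12]. The lower bounds use a truncated second moment, as in multiplicative chaos [3, 13]. The cube-root barrier at $\beta=8$ comes from branching processes with absorption, studied by Kesten [9] and by Aïdékon and Jaffuel [1]. Here the upper wall is imposed by the smaller ensemble and the lower wall by the larger one.

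**Corollary 4.** *Let $L_n$ be an insertion sampler with $G_n\ll L_n$, and put $W=\mathrm dG_n/\mathrm dL_n$. Then $\mathbb E^{L_n}[W^2]\ge\kappa_n^{-1}-1$. In particular, this second moment tends to infinity when $\beta\ge8$.*

Indeed, (2.1) and Jensen's inequality give
$$
\kappa_n\ge\mathbb E^{L_n}[W\wedge1]=\mathbb E_n[(W\vee1)^{-1}]\ge(1+\mathbb E^{L_n}[W^2])^{-1}.
$$

**Remark 5 (Scope).** The theorem treats fixed $p_1-n$ and $p_2-n$, so it does not cover the ultra-high dimensional regime of [15]. We do not claim that the exponent in assertion 4 is optimal. In assertion 1 we do not identify a limit, but Section 5.5 shows that $\limsup\kappa_n<1$ for $7.4\le\beta<8$.

Section 3 describes the sampler. Section 4 collects the lemmas, and Section 5 proves Theorem 1. The two longer lemmas are proved in Section 6.

## 3. An explicit sampler

From now on we use angles, $x=\sin^2(\theta/2)$ with $0<\theta<\pi$. Put
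$$
w(\theta)=\sin^{2r_1-1}\tfrac\theta2\,\cos^{2r_2-1}\tfrac\theta2,\qquad P_X(y)=\prod_{\theta\in X}|2\cos y-2\cos\theta| .
$$
Separating one point in the density gives, for $f\ge0$,
$$
\mathbb E_n\sum_{y\in Y}f(Y\setminus y,y)=q_n\,\mathbb E_{n-1}\int_0^\pi f(X,y)P_X(y)^\beta w(y)\,\mathrm dy. \tag{3.1}
$$
This is the factorization used in [15]. With $p=p_1+p_2$, the formulas of Selberg and Stirling give
$$
q_n=\frac{n}{4^{\beta(n-1)}}\,
\frac{\Gamma(1+\frac\beta2)\Gamma(\frac{\beta p}2)\Gamma(\frac{\beta(p-1)}2)}
{\Gamma(1+\frac{\beta n}2)\Gamma(\frac{\beta p_1}2)\Gamma(\frac{\beta p_2}2)\Gamma(\frac{\beta(p-n)}2)}
\asymp n^{1-\beta/2}. \tag{3.2}
$$

Let $J=[\pi/4,3\pi/4]$. Set $\chi(y)=\exp\{-(y-\frac\pi4)^{-1}-(\frac{3\pi}4-y)^{-1}\}$ in the interior of $J$, and $\chi=0$ elsewhere.

**Algorithm 1.**

1. Sample $X\sim G_{n-1}$ and compute $I(X)=\int\chi(y)P_X(y)^{\beta/2}\,\mathrm dy$.
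2. Sample $y$ with density $\chi P_X^{\beta/2}/I(X)$, and set $Y=X\cup\{y\}$.
3. Compute $I^*(Y)=\sum_{\theta\in Y}\chi(\theta)w(\theta)^{-1}P_{Y\setminus\theta}(\theta)^{-\beta/2}$.
4. Accept with probability $1\wedge\big(q_nI(X)/I^*(Y)\big)$.

Let $a_n$ be the overall acceptance probability. Lemma 1 shows that the accepted pairs form part of a coupling of $G_{n-1}$ and $G_n$. The proposal uses the square root of the interaction, as do the locally balanced proposals of Zanella [19]. In the analysis, the new point therefore carries charge $1/2$.

## 4. Technical lemmas

Constants may depend on $\beta,r_1,r_2$ and on other fixed parameters. The letter $\ell$ denotes a quantity bounded by a fixed power of $\log n$, which may change from line to line. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$. Set
$$
T=\lfloor\log n-(\log\log n)^2\rfloor,\qquad K=e^T .
$$
Thus $\ell K/n\to0$ and $\log(n/K)=o(T^{1/3})$.

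We first reduce lower bounds on $\kappa_n$ to moments. Let $h_n=\mathbb E_{n-1}I(X)$, and define the probability measure
$$
\nu(\mathrm dX,\mathrm dy)=h_n^{-1}\chi(y)P_X(y)^{\beta/2}\,G_{n-1}(\mathrm dX)\,\mathrm dy .
$$
For an indicator function $F(X,y)$, put
$$
M_-^F(X)=\frac1{h_n}\int\chi(y)P_X(y)^{\beta/2}F(X,y)\,\mathrm dy,\qquad
M_+^F(Y)=\frac1{h_nq_n}\sum_{y\in Y}\frac{\chi(y)F(Y\setminus y,y)}{w(y)P_{Y\setminus y}(y)^{\beta/2}},
$$
and let $\mathcal E(F,F')=\mathbb E_{n-1}[M_-^FM_-^{F'}]+\mathbb E_n[M_+^FM_+^{F'}]$.

**Lemma 1.** *If $\nu(F)>0$, then*
$$
\kappa_n\ge\frac{\nu(F)^2}{\mathcal E(F,F)},\qquad \kappa_n\ge a_n\ge\frac{\nu(F)^2}{\mathcal E(F,1)} .
$$

*Proof.* Write $Y=X\cup\{y\}$. By (3.1), the $X$- and $Y$-marginals of $F\nu$ are $M_-^FG_{n-1}$ and $M_+^FG_n$. Hence the marginals of $F\nu/(M_-^F\vee M_+^F)$ are at most $G_{n-1}$ and $G_n$. Adding the suitably normalized product of the two remainders gives a coupling. Therefore
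$$
\kappa_n\ge\int\frac{F\,\mathrm d\nu}{M_-^F\vee M_+^F},
$$
and Cauchy–Schwarz proves the first bound.

Algorithm 1 proposes from $\nu/M_-^1$ and accepts with probability $1\wedge(M_-^1/M_+^1)$. So $a_n$ is the displayed integral with $F=1$. Restricting that integral to $\{F=1\}$ and using Cauchy–Schwarz gives the last bound. ∎

We identify a configuration with its counting measure. For a measure $\sigma$ of mass $Q$ on $[0,\pi]$, let $D(\sigma)=\sup_\theta|\sigma([0,\theta])-Q\theta/\pi|$.

**Lemma 2.** *We have $G_n(D(X)>\log^2n)=O(n^{-\infty})$. For fixed $s>0$, uniformly in $y,y'\in J$,*
$$
\mathbb E_nP_X(y)^s\asymp n^{s^2/(2\beta)},\qquad
\mathbb E_n[P_X(y)^sP_X(y')^s]\le Cn^{s^2/\beta}\big(|y-y'|\vee n^{-1}\big)^{-s^2/\beta}.
$$
*In particular $h_n\asymp n^{\beta/8}$.*

Next we define the smoothed field. Put
$$
\hat\sigma_k=\int\cos k\theta\,\mathrm d\sigma,\qquad \xi_k(\sigma)=\hat\sigma_k+e_1+(-1)^ke_2,\qquad e_i=\frac{2r_i-1}{2\beta}-\frac14 .
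$$
A *window* is a nonincreasing sequence $\gamma=(\gamma_k)_{k\ge1}$ in $[0,1]$ that vanishes for $k\ge K$. Every window is a convex combination of the windows $\mathbf 1_{k\le N}$, $0\le N<K$. Define
$$
U^\sigma_\gamma(y)=-2\beta\sum_k\gamma_k\,\xi_k(\sigma)\frac{\cos ky}k,\qquad
\Sigma_\gamma(y,y')=2\beta\sum_k\gamma_k\frac{\cos ky\cos ky'}k .
$$
Adding a charge $q$ at $y'$ has the effect
$$
U_\gamma^{\sigma+q\delta_{y'}}(y)=U^\sigma_\gamma(y)-q\,\Sigma_\gamma(y,y'). \tag{4.1}
$$

Let $U_\gamma$, without superscript, be the field obtained by replacing the $\xi_k$ with independent $N(0,k/(2\beta))$ variables. For an integer $0\le t\le T$, the subscript $t$ denotes the window $\mathbf 1_{k<e^t}$. Then $U_0=0$, the fields $U_t-U_{t-1}$ are independent, and $U_t$ has covariance $\Sigma_t$. We write $v_t(y)=\Sigma_t(y,y)$.

**Lemma 3.** *Let $\sigma$ have mass $Q$ and $D(\sigma)\le\ell$. For every trigonometric polynomial $f$ of degree at most $N$,*
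$$
\Big|\int f\,\mathrm d\sigma-\frac Q\pi\int_0^\pi f\Big|\le\ell N\|f\|_1, \tag{4.2}
$$
*where the norm is taken over a full period. For $N\le K$, the function $A_N(y)=\sum_{k=1}^N\hat\sigma_ke^{iky}$ satisfies $\|A_N\|_\infty\le\ell N$. If $\gamma_k=0$ for $k>N$, then $\|(U_\gamma^\sigma)'\|_\infty\le\ell N$.*

*Proof.* Integration by parts and Bernstein's inequality $\|f'\|_1\le N\|f\|_1$ give (4.2). The other bounds follow from $\|\sum_{k=1}^Ne^{ik\theta}\|_1\le C\log(N+1)$ and convex combination. ∎

The main tool says that the field of the *total* charge is nearly Gaussian, and nearly independent of the positions of any half charges. For $m\in\{n-2,n-1,n\}$ and $j\in\{0,1,2\}$, let $(X,y_1,\dots,y_j)$ have the probability law proportional to
$$
G_m(\mathrm dX)\prod_{i=1}^j\chi(y_i)P_X(y_i)^{\beta/2}\,\mathrm dy_i, \tag{4.3}
$$
and put $\sigma=X+\frac12\sum_i\delta_{y_i}$. Let $(y,y')=(y_1,y_j)$ if $j\ge1$. If $j=0$, let $(y,y')$ be any deterministic pair in $[0,\pi]^2$.

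**Lemma 4.** *Take $|c|\le1/2$ and a family of at most $T$ windows. Let $V^\sigma$ be the vector with coordinates*
$$
U^\sigma_\gamma(y)+c\,\Sigma_\gamma(y,y'),\qquad U^\sigma_\gamma(y')+c\,\Sigma_\gamma(y,y'),
$$
*where $\gamma$ runs over the family. Define $V$ in the same way from a Gaussian field $U$ independent of $(y,y')$. For fixed $\varepsilon>0$, all large $n$ and every Borel set $A$,*
$$
\mathbb P(V^\sigma\in A)\le(1+\varepsilon)\,\mathbb P(V\in A^\varepsilon)+O(n^{-\infty}),
$$
*where $A^\varepsilon$ is the closed $\varepsilon$-neighbourhood in the supremum norm. The same holds with $V^\sigma$ and $V$ exchanged. Both bounds are uniform in $A$, $c$, the windows and the deterministic pair.*

For $y,y'\in J$, define the branching time $\tau=T\wedge\lfloor\log^+(1/|y-y'|)\rfloor$, with $\tau=T$ if $y=y'$.

**Lemma 5.** *For $y,y'\in J$ and $1\le t\le T$,*
$$
\Sigma_t(y,y')-\Sigma_{t-1}(y,y')=\beta\mathbf 1_{t\le\tau}+O(e^{-t}+e^{-|t-\tau|}),
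$$
*so that $\Sigma_t(y,y')=\beta(t\wedge\tau)+O(1)$. For every $y\in[0,\pi]$,*
$$
\sum_{t=1}^T\big(\beta-v_t(y)+v_{t-1}(y)\big)_+\le C,\qquad
v_T(y)\le\beta\log n+\beta\log\Big(n\wedge\frac1{\sin y}\Big)+C .
$$
*In particular $v_t(y)\ge\beta t-C$.*

*Proof.* Let $x$ be at distance $\delta$ from $2\pi\mathbb Z$. The sum $\sum_{e^{t-1}\le k<e^t}k^{-1}\cos kx$ equals $1+O(e^{-t}+e^t\delta)$ by Taylor's formula, and is $O(e^{-t}/\delta)$ by Abel summation. Apply these bounds with $x=y\pm y'$. For $y,y'\in J$, note that $y+y'\in[\pi/2,3\pi/2]$. ∎

For a sequence $b=(b_t)_{0\le t\le T}$, let $\mathcal T(b)$ be the tube of sequences $(s_t)$ with $|s_t|\le b_t$ for $1\le t\le T$. We write $U(y)$ for the path $(U_t(y))_t$.

**Lemma 6.** *Let $\beta=8$, fix $\varepsilon,C_0>0$, and set*
$$
b_t=\big(6\pi^2((1+\varepsilon)T-t)\big)^{1/3},\qquad \Pi(t_1,t_2)=e^{-(b_{t_1}-b_{t_2})/2}. \tag{4.4}
$$
*The following bounds hold uniformly, up to factors $e^{o(T^{1/3})}$.*

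- *(i) For $y\in[0,\pi]$ and $t\le T$: $\ \mathbb P(|U_j(y)|\le b_j+C_0,\ 1\le j<t)\le\Pi(0,t)$.*
- *(ii) For $y\in J$: $\ \mathbb P(U(y)\in\mathcal T(b-1))\ge\Pi(0,T)$.*
- *(iii) For $y,y'\in J$: $\ \mathbb P(U(y),U(y')\in\mathcal T(b+C_0))\le\Pi(0,\tau)\Pi(\tau,T)^2$.*

*Proof.* Let $R$ be a random walk from $0$ with $N(0,8)$ steps. Mogul'skii's theorem [16] states that, for continuous $f>0$ on $[0,1]$,
$$
\log\mathbb P\big(|R_t|\le N^{1/3}f(t/N),\ 1\le t\le N\big)\sim-\pi^2N^{1/3}\int_0^1f^{-2}.
$$
Anderson's inequality [2] states that translating a symmetric convex set cannot increase its centred Gaussian measure. Since $\frac{\mathrm d}{\mathrm dt}b_t=-2\pi^2/b_t^2$, these results give, for any $a=o(T^{1/3})$,
$$
\sup_x\mathbb P\big(|x+R_t-R_{t_1}|\le b_t+a,\ t_1<t\le t_2\big)=\Pi(t_1,t_2)\,e^{o(T^{1/3})}, \tag{4.5}
$$
with the supremum attained at $x=0$. The estimate is uniform in $t_1,t_2$, because the left side is monotone in the time interval and the limiting rate is continuous.

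Let $R'$ agree with $R$ until time $\tau$ and have independent steps afterwards. Generate the steps of $(R,R')$ and of $(U(y),U(y'))$ from the same standard Gaussian vectors, using square roots of their covariance matrices. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$. Lemma 5 therefore shows that $U_t(y)-R_t$ and $U_t(y')-R'_t$ have bounded variances. They are all at most $T^{1/4}$ in absolute value, except with probability $CTe^{-c\sqrt T}$. This error is negligible on the scale $e^{-CT^{1/3}}$. Now (ii) and (iii) follow from (4.5) and the Markov property.

For (i), add to $U(y)$ an independent centred Gaussian walk with step variances $(\beta-v_t+v_{t-1})_+$. Its total variance is bounded, so it stays within $T^{1/4}$ up to the same error. The sum has the law of $R$ plus an independent vector. Anderson's inequality and (4.5) give (i). ∎

The last lemma is deterministic. Put $p_X(z)=\prod_{\theta\in X}(1-2z\cos\theta+z^2)$.

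**Lemma 7.** *If $|Y|=|X|+1$, $m=|X\setminus Y|$ and $0<\eta\le1/2$, then*
$$
\max_{|z|=1-\eta}\Big|\frac{p_X(z)}{p_Y(z)}\Big|\ge\frac{c}{(2m+1)\,\eta\log(1/\eta)} .
$$

*Proof.* Put $\rho=1-\eta$. The function $g=zp_X/p_Y=z+O(z^2)$ is analytic in the unit disc and has real coefficients. Hence
$$
\int_0^{2\pi}\operatorname{Im}g(\rho e^{iy})\sin y\,\mathrm dy=\pi\rho .
$$
After cancellation, $g$ is a product of $2m+1$ factors $\phi_\theta^{\pm1}$, where $\phi_\theta(z)=z+z^{-1}-2\cos\theta$. Therefore $|\operatorname{Im}g|\le|g|\sum_\theta|\sin\arg\phi_\theta|$. For $z=\rho e^{iy}$,
$$
|\sin\arg\phi_\theta(z)|=\frac{(1-\rho^2)|\sin y|}{|e^{i\theta}-z||e^{i\theta}-\bar z|}
\le\frac{1-\rho^2}{2\rho}\Big(\frac1{|e^{i\theta}-z|}+\frac1{|e^{i\theta}-\bar z|}\Big).
$$
The integral of the right side over $y$ is at most $C\eta\log(1/\eta)$, which proves the claim. ∎

## 5. Proof of Theorem 1

To an insertion $Y=X\cup\{y\}$ we attach the path
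$$
S_t(X,y)=U_t^{X+\delta_y/2}(y)=U_t^X(y)-\tfrac12v_t(y)=U_t^Y(y)+\tfrac12v_t(y). \tag{5.1}
$$
The equalities follow from (4.1). We first derive two bounds valid for every $\beta$ and every sequence $b_t\ge1$, and then choose $b$.

### 5.1. A general lower bound

Let $F=\mathbf 1\{S(X,y)\in\mathcal T(b)\}$. Lemma 4 with $j=1$ and $c=0$ gives
$$
\nu(F)\ge\tfrac12\inf_{y\in J}\mathbb P\big(U(y)\in\mathcal T(b-1)\big)-O(n^{-\infty}). \tag{5.2}
$$

Let $F'\in\{F,1\}$, and abbreviate $\Omega=\chi(y)\chi(y')P_X(y)^{\beta/2}P_X(y')^{\beta/2}$. Apply (3.1) twice to the off-diagonal terms of $M_+^FM_+^{F'}$, and once to the diagonal terms. This gives $\mathcal E(F,F')=\mathrm I_1+\mathrm I_2+\mathrm I_3$, where
$$
\begin{aligned}
\mathrm I_1&=\frac1{h_n^2}\iint\mathbb E_{n-1}\big[\Omega\,F(X,y)F'(X,y')\big]\,\mathrm dy\,\mathrm dy',\\
\mathrm I_2&=\frac{q_{n-1}}{q_nh_n^2}\iint\mathbb E_{n-2}\big[\Omega\,F(X\cup y',y)F'(X\cup y,y')\big]\,\mathrm dy\,\mathrm dy',\\
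\mathrm I_3&=\frac1{q_nh_n^2}\int\frac{\chi(y)^2}{w(y)}\,\mathbb E_{n-1}\big[F(X,y)\big]\,\mathrm dy .
\end{aligned}
$$
In $\mathrm I_2$, the interaction between $y$ and $y'$ has cancelled exactly.

The terms $\mathrm I_1$ and $\mathrm I_2$ are integrals against multiples of the law (4.3) with $j=2$. By (4.1), the two paths appearing in them are
$$
U_t^\sigma(y)+c\,\Sigma_t(y,y'),\qquad U_t^\sigma(y')+c\,\Sigma_t(y,y'),
$$
with $c=\frac12$ in $\mathrm I_1$ and $c=-\frac12$ in $\mathrm I_2$. The path in $\mathrm I_3$ has the same form, with $j=0$, $y=y'$ and $c=-\frac12$. By Lemma 4 we may replace $U^\sigma$ by $U$ and $b$ by $b+1$, at the cost of a factor $2$. The additive errors remain $O(n^{-\infty})$, since all total masses are polynomially bounded.

Fix $y,y'$, and let $E$ be the event that both shifted Gaussian paths lie in $\mathcal T(b+1)$. Introduce
$$
\mathrm d\widetilde{\mathbb P}=e^{-cU_\tau(y)-v_\tau(y)/8}\,\mathrm d\mathbb P .
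$$
The constraint on the first path gives $cU_\tau(y)\le-\Sigma_\tau(y,y')/4+(b_\tau+1)/2$. By Lemma 5,
$$
\mathbb P(E)\le Ce^{-\beta\tau/8+b_\tau/2}\,\widetilde{\mathbb P}(E).
$$
Under $\widetilde{\mathbb P}$, the variable $U_t(x)$ acquires the mean $-c\Sigma_{t\wedge\tau}(x,y)$. For $x=y$ and $x=y'$, this cancels $c\Sigma_t(y,y')$ up to a bounded error. Hence, for a constant $C_0$,
$$
\widetilde{\mathbb P}(E)\le\Theta_\tau:=\sup\mathbb P\big(U(y),U(y')\in\mathcal T(b+C_0)\big),
$$
where the supremum is over pairs in $J^2$ with branching time $\tau$. If $F'=1$, the same argument applies with $\Theta_\tau$ replaced by $1$.

The pairs with branching time $\tau$ have area at most $Ce^{-\tau}$. By Lemma 2, $h_n^{-2}\mathbb E\,\Omega$ is at most $Ce^{\beta\tau/4}$ if $\tau<T$, and at most $Cn^{\beta/4}$ if $\tau=T$. By (3.2), $q_{n-1}/q_n\le C$, and the prefactor of $\mathrm I_3$ is $O(n^{\beta/4-1})=O(n^{\beta/4}e^{-T})$. Consequently
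$$
\mathcal E(F,F)\le C\sum_{\tau=0}^T\omega_\tau\,e^{(\beta/8-1)\tau+b_\tau/2}\,\Theta_\tau+O(n^{-\infty}), \tag{5.3}
$$
where $\omega_\tau=1$ for $\tau<T$ and $\omega_T=(n/K)^{\beta/4}$. The same bound without the factors $\Theta_\tau$ holds for $\mathcal E(F,1)$.

### 5.2. A general upper bound

Put $b'_t=b_t$ for $t<T$, and $b'_T=0$. Let $\mathcal A^\pm$ be the set of configurations $Z$ for which there are $y\in[0,\pi]$ and $1\le t\le T$ such that $s_j=\pm U_j^Z(y)-v_j(y)/2$ satisfies
$$
|s_j|\le b_j\quad(1\le j<t),\qquad s_t\ge b'_t. \tag{5.4}
$$
Suppose that $Y=X\cup\{y\}$, and take the first $t\ge1$ with $|S_t|\ge b'_t$. By (5.1), $X\in\mathcal A^+$ if $S_t\ge0$, and $Y\in\mathcal A^-$ otherwise. Thus
$$
\kappa_n\le G_{n-1}(\mathcal A^+)+G_n(\mathcal A^-).
$$

By Lemmas 2 and 3, outside an event of probability $O(n^{-\infty})$, each $s_j$ with $j\le t$ is $\ell e^t$-Lipschitz in $y$. After relaxing (5.4) by $1$, we may therefore restrict $y$ to a grid of $\ell e^t$ points. At each grid point, Lemma 4 replaces $U^Z$ by $U$ and relaxes (5.4) by another $1$.

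Now change measure with density $e^{\pm U_t(y)/2-v_t(y)/8}$. On the relaxed event this density is at least $e^{v_t(y)/8+b'_t/2-1}$. Under the new measure, $(s_j)_{j\le t}$ has the original law of $(U_j(y))_{j\le t}$. Since $v_t\ge\beta t-C$, we obtain
$$
\kappa_n\le\ell\sum_{t=1}^Te^{(1-\beta/8)t-b'_t/2}\sup_{y\in[0,\pi]}\mathbb P\big(|U_j(y)|\le b_j+2,\ 1\le j<t\big)+O(n^{-\infty}). \tag{5.5}
$$

### 5.3. Proof of the first and third assertions

Take $b_t=b_0+\varepsilon t$. We have $v_t\le Ct$, so a Gaussian union bound in (5.2) gives $\nu(F)\ge1/5$ for large $n$, provided $b_0=b_0(\varepsilon)$ is large enough.

If $\beta<8$, choose $0<\varepsilon<1-\beta/8$. As $\omega_T=e^{o(T)}$, (5.3) gives $\mathcal E(F,1)\le C$. Lemma 1 yields $\liminf a_n>0$. Each $a_n$ is positive, so assertion 1 follows.

If $\beta>8$, (5.3) gives $\mathcal E(F,1)\le n^{\beta/8-1+\varepsilon}$ for large $n$. Since $\varepsilon$ is arbitrary, $\kappa_n\ge a_n\ge n^{1-\beta/8+o(1)}$. For the upper bound, use (5.5) with $b_t=\log^2n$. All terms with $t<T$ are $O(n^{-\infty})$, so
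$$
\kappa_n\le\ell K^{1-\beta/8}=n^{1-\beta/8+o(1)} .
$$
This proves assertion 3.

### 5.4. Proof of the second assertion

Let $\beta=8$, and take $b$ from (4.4). By (5.2) and Lemma 6(ii),
$$
\nu(F)^2\ge\exp\{-b_0+b_T+o(T^{1/3})\}.
$$
For every $\tau$,
$$
e^{b_\tau/2}\,\Pi(0,\tau)\,\Pi(\tau,T)^2=e^{-b_0/2+b_T}.
$$
Hence (5.3) and Lemma 6(iii) give $\mathcal E(F,F)\le\exp\{-b_0/2+b_T+o(T^{1/3})\}$. Use Lemma 1 for the lower bound, and (5.5) with Lemma 6(i) for the upper bound. We get
$$
-\frac{b_0}2+o(T^{1/3})\le\log\kappa_n\le-\frac{b_0-b_T}2+o(T^{1/3}).
$$
Here $b_0=(6\pi^2(1+\varepsilon)T)^{1/3}$, $b_T=(6\pi^2\varepsilon T)^{1/3}$ and $T\sim\log n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves assertion 2.

### 5.5. Proof of the fourth assertion and of Remark 5

Let $\eta=(\log n)^2/K=n^{-1+o(1)}$, and use the window $\gamma_k=(1-\eta)^k\mathbf 1_{k<K}$. The variance of $U_\gamma(y)$ is at most $v_T(y)$. Fix $\delta>0$. Lemma 5 and the exponential Markov inequality with parameter $\sqrt{2/\beta}$ give
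$$
\mathbb P\big(|U_\gamma(y)|\ge(\sqrt{2\beta}+\delta)\log n-2\big)\le Cn^{-1-\delta\sqrt{2/\beta}}\Big(n\wedge\frac1{\sin y}\Big).
$$
The sum of this bound over a grid of mesh $\pi/n$ tends to zero. By Lemmas 2–4, with probability tending to one,
$$
\|U^X_\gamma\|_\infty\vee\|U^Y_\gamma\|_\infty\le(\sqrt{2\beta}+\delta)\log n .
$$
This uses only the marginal laws of $X$ and $Y$.

Expand the logarithm at $z=(1-\eta)e^{iy}$. The terms with $k\ge K$ contribute $O(n^{-\infty})$, so
$$
\beta\log|p_X(z)/p_Y(z)|=U^X_\gamma(y)-U^Y_\gamma(y)+o(1)
$$
uniformly in $y$. Lemma 7 now gives
$$
2|X\setminus Y|+1\ge n^{1-\sqrt{8/\beta}-2\delta/\beta+o(1)} .
$$
For $\beta>8$ and small $\delta$ the exponent is positive, and assertion 4 follows. This completes the proof of Theorem 1. ∎

For Remark 5, apply Lemma 4 at $y=0$ with the windows $\mathbf 1_{k\le1}$ and $\mathbf 1_{k\le2}$. It shows that $(\sqrt{2\beta}\,\xi_1,\sqrt\beta\,\xi_2)$ converges in law to a standard planar Gaussian vector. Inserting a point $y$ changes this vector by squared length $2\beta\cos^2y+\beta\cos^22y\ge3\beta/4$. So the vector has squared length at least $3\beta/16$ either before or after the insertion. Hence $\limsup\kappa_n\le2e^{-3\beta/32}$, which is less than $1$ for $\beta\ge7.4$.

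## 6. Proof of technical lemmas

### Proof of Lemma 2

We use the model of Killip and Nenciu [11], with the coefficients in reverse order as in Killip [10]. Let $\alpha_0,\alpha_1,\dots$ be independent. The density of $\alpha_k$ on $(-1,1)$ is proportional to $(1-x)^{u_k-1}(1+x)^{u'_k-1}$, where
$$
(u_k,u_k')=\begin{cases}\big(\frac{\beta k}4+r_1,\ \frac{\beta k}4+r_2\big),&k\text{ even},\\[2pt]
\big(\frac{\beta(k-1)}4+r_1+r_2,\ \frac{\beta(k+1)}4\big),&k\text{ odd}.\end{cases}
$$
Set $\Phi_0=\Phi_0^*=1$ and
$$
\Phi_{k+1}=z\Phi_k-\alpha_k\Phi_k^*,\qquad \Phi_{k+1}^*=\Phi_k^*-\alpha_kz\Phi_k .
$$
Their theorem states that, with $N=2n-1$, the polynomial $z\Phi_N+\Phi_N^*$ has the law of $p_X$ for $X\sim G_n$.

The Beta moment formulas give constants $d_1,d_2$ such that
$$
\mathbb E\alpha_k=\frac{d_1+(-1)^kd_2}k+O(k^{-2}),\quad
\mathbb E\alpha_k^2=\frac2{\beta k}+O(k^{-2}),\quad
\mathbb E|\alpha_k|^3=O(k^{-3/2}). \tag{6.1}
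$$
Let $\mathcal F_k$ be generated by $\alpha_0,\dots,\alpha_{k-1}$. At $z=e^{iy}$, put $B_k(y)=z\Phi_k/\Phi_k^*$ and $\Lambda_k(y)=\sum_{j<k}\log(1-\alpha_jB_j(y))$. Then
$$
\Phi_k^*=e^{\Lambda_k},\qquad B_k=e^{i(k+1)y-2i\operatorname{Im}\Lambda_k},\qquad P_X(y)=|\Phi_N^*|\,|1+B_N|. \tag{6.2}
$$

**The discrepancy.** The function $B_N$ is the boundary value of a finite Blaschke product, so its phase in (6.2) increases from $0$. The points of $X$ are the solutions of $B_N=-1$. Therefore
$$
|X\cap[0,y]|=\frac{ny-\operatorname{Im}\Lambda_N(y)}\pi+O(1).
$$
The increments of $\operatorname{Im}\Lambda_k$ are bounded and equal $-\alpha_k\operatorname{Im}B_k+O(\alpha_k^2)$. By (6.1), $\mathbb Ee^{\pm\operatorname{Im}\Lambda_N(y)}\le n^C$. Markov's inequality on a grid of mesh $\pi/n$, together with monotonicity of the count, proves the bound on $D(X)$.

**Moments of $\Phi_N^*$.** Put $(x_1,x_2,x_3,x_4)=(y,-y,y',-y')$ and $\mathcal L_k=\sum_is_i\Lambda_k(x_i)$. Note that $\Lambda_k(-y)=\overline{\Lambda_k(y)}$. We consider three choices of $(s_i)$:
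$$
\text{(a) }(\tfrac s2,\tfrac s2,0,0),\qquad
\text{(b) }(\tfrac s2,\tfrac s2,\tfrac s2,\tfrac s2),\qquad
\text{(c) }(\tfrac s2-1,\tfrac s2+1,0,0).
$$
In each case $e^{\mathcal L_{k+1}-\mathcal L_k}$ is bounded. By Taylor's formula and (6.1), its conditional expectation given $\mathcal F_k$ is $1+H_k/k+O(k^{-3/2})$, where
$$
H_k=-(d_1+(-1)^kd_2)\sum_is_iB_k(x_i)+\frac1\beta\Big(\sum_is_iB_k(x_i)\Big)^2-\frac1\beta\sum_is_iB_k(x_i)^2 .
$$
Write $H_k=\varrho+\sum_\mu c_\mu\mu_k$, where $\varrho=\frac2\beta(s_1s_2+s_3s_4)$. Here $\mu_k$ runs over the monomials $(\pm1)^kB_k(x_i)$ and $B_k(x_i)B_k(x_j)$, omitting the pairs $\{1,2\}$ and $\{3,4\}$. By (6.2), each of them satisfies
$$
\mu_{k+1}=\omega_\mu\,\mu_k\big(1+\zeta_k\alpha_k+O(\alpha_k^2)\big),
$$
with $\zeta_k$ bounded and $\mathcal F_k$-measurable, and with $\omega_\mu=\pm e^{ix_i}$ or $e^{i(x_i+x_j)}$ respectively.

As $y,y'\in J$, the numbers $\omega_\mu$ stay away from $1$, except for the two *slow* monomials with $\omega_\mu=e^{\pm i(y-y')}$. These occur only in case (b), where their joint contribution to $H_k$ is at most $s^2/\beta$.

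Define the corrector
$$
\mathcal C_k=\sum_\mu\frac{c_\mu\mu_k}{k(1-\omega_\mu)},
$$
including the slow monomials only when $k\ge1/|y-y'|$. Let $\epsilon_k$ be the largest value of $1/(k|1-\omega_\mu|)$ among the included terms. Then $\epsilon_k$, $\mathcal C_k$ and $\sum_k\epsilon_k/k$ are uniformly bounded. In cases (a) and (b), $\mathcal C_k$ is real.

The step at which the slow terms are first included costs a bounded factor. At every other step,
$$
\mathcal C_{k+1}-\mathcal C_k=-\frac1k\sum_{\mu\text{ included}}c_\mu\mu_k+\epsilon_k\big(\zeta_k'\alpha_k+O(\alpha_k^2+k^{-1})\big),
$$
with $\zeta'_k$ bounded and $\mathcal F_k$-measurable. Thus $Z_k=e^{\mathcal L_k+\mathcal C_k}$ satisfies
$$
\mathbb E[Z_{k+1}\mid\mathcal F_k]=Z_k\Big(1+\frac\varrho k+\frac1k\sum_{\mu\text{ omitted}}c_\mu\mu_k+O\big(k^{-3/2}+\epsilon_k/k\big)\Big). \tag{6.3}
$$
At any fixed initial time, $\mathbb E|Z_k|\asymp1$. Iterating (6.3) in cases (a) and (b) gives
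$$
\mathbb E|\Phi_N^*(e^{iy})|^s\asymp N^{s^2/(2\beta)},\qquad
\mathbb E|\Phi_N^*(e^{iy})\Phi_N^*(e^{iy'})|^s\le CN^{s^2/\beta}\Big(N\wedge\frac1{|y-y'|}\Big)^{s^2/\beta}.
$$
Since $|1+B_N|\le2$, the upper bounds of the lemma follow.

**The lower bound.** In case (c), let $\lambda_k=k^{-s^2/(2\beta)}|\mathbb EZ_k|$. By case (a), $\mathbb E|Z_k|\le Ck^{s^2/(2\beta)}$. For large $k$, (6.3) then gives
$$
\lambda_{k+1}\le\Big(1-\frac2{\beta k}\Big)\lambda_k+Ck^{-3/2}.
$$
So $\lambda_k\to0$ uniformly in $y\in J$. In this case $\mathcal C_N=O(1/N)$ and $e^{\mathcal L_N}=|\Phi_N^*|^sB_Ne^{-i(N+1)y}$. Therefore the mean of $B_N$ tends to zero under the probability law weighted by $|\Phi_N^*|^s$.

Under that law, the mean of $|1+B_N|^2$ tends to $2$. As $|1+B_N|\le2$, the mean of $|1+B_N|^s$ is bounded below. Now (6.2) proves the lower bound for large $n$. The finitely many remaining $n$ are covered by positivity and continuity in $y$. ∎

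### Proof of Lemma 4

**The exceptional event.** Call a sample *good* if $D(\sigma)\le\log^2n+2$, if $|\chi'/\chi|\le K$ at each half charge, and if $|U_\gamma'|\le K\log n$ at $y$ and $y'$ for each chosen window.

A sample fails to be good with probability $O(n^{-\infty})$. Indeed, the density of $X$ with respect to $G_m$ is $I(X)^j/\mathbb E_mI^j$. It has a polynomially bounded second moment by Lemma 2 and Jensen's inequality, so the discrepancy bound of Lemma 2 persists. Next, $|\chi'/\chi|>K$ forces $\chi\le e^{-\sqrt K}$. Finally, $U_\gamma'$ is Gaussian with variance $O(K^2)$.

All error terms below have polynomially bounded second moments; for $\chi'/\chi$ this holds because $(\chi')^2/\chi$ is bounded. By Cauchy–Schwarz, samples that are not good contribute $O(n^{-\infty})$.

**Integration by parts.** Let $a=(\gamma,x)$, with $x\in\{y,y'\}$, index a coordinate, and write $U_a^\sigma=U^\sigma_\gamma(x)$. Put
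$$
c_k^a=-2\beta\gamma_k\frac{\cos kx}k,\qquad f_a(\theta)=\sum_kc^a_k\cos k\theta,\qquad \psi_a(\theta)=\sum_kc_k^a\sin k\theta .
$$
Given $(y,y')$, the Gaussian coordinates have covariance $\Xi_{ab}=\sum_kk\,c_k^ac_k^b/(2\beta)$. As in Lemma 3,
$$
\|\psi_a\|_\infty+\|\psi_a'\|_1+\|f_a'\|_1\le\ell,\qquad \|\psi_a'\|_\infty\le CK. \tag{6.4}
$$

Let $\mathcal D_a$ be the vector field that moves every point $\theta$ of $\sigma$, including the half charges, with velocity $\psi_a(\theta)$. For smooth $\Psi$,
$$
\mathbb E[\mathcal D_a\Psi+\mathcal W_a\Psi]=0, \tag{6.5}
$$
where $\mathcal W_a$ is the divergence of $\mathcal D_a$ plus the derivative of the log-density along $\mathcal D_a$. There are no boundary terms: the density vanishes at collisions of interacting points, and $\psi_aw$ vanishes at $0$ and $\pi$.

Let $Q\asymp n$ be the mass of $\sigma$. We claim that, for good samples,
$$
\mathcal W_a=\beta Q\,U_a^\sigma+O(\ell K). \tag{6.6}
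$$
The derivative of $\log|\cos\theta-\cos\phi|$ along $\mathcal D_a$ is
$$
H(\theta,\phi)=\frac{\psi_a(\phi)\sin\phi-\psi_a(\theta)\sin\theta}{\cos\theta-\cos\phi}
=\sum_kc_k^a\Big(\cos k\theta+\cos k\phi+2\sum_{l=1}^{k-1}\cos l\theta\cos(k-l)\phi\Big).
$$
The second equality is checked by multiplying by $\cos\theta-\cos\phi$. In particular $|H|\le CK$ and $H(\theta,\theta)=\psi_a'+\psi_a\cot\theta$. It follows that
$$
\mathcal W_a=\frac\beta2\iint H\,\mathrm d\sigma\,\mathrm d\sigma+\int g_a\,\mathrm d\sigma+O(\ell K),
$$
where
$$
g_a=\Big(1-\frac\beta2\Big)\psi_a'+\beta e_1\psi_a\cot\frac\theta2-\beta e_2\psi_a\tan\frac\theta2 .
$$
The error collects the boundedly many terms that involve only half charges. These include $\psi_a\chi'/\chi$ and the derivative of $\psi_a$ with respect to its centre $x$.

The function $g_a$ is a cosine polynomial of degree at most $K$, and $\|g_a\|_1\le\ell$ by (6.4). Since $\frac1\pi\int_0^\pi\sin k\theta\cot\frac\theta2\,\mathrm d\theta=1$, the estimate (4.2) gives
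$$
\int g_a\,\mathrm d\sigma=\beta Q\sum_kc_k^a\big(e_1+(-1)^ke_2\big)+O(\ell K).
$$
Moreover,
$$
\frac\beta2\iint H\,\mathrm d\sigma\,\mathrm d\sigma=\beta Q\sum_kc_k^a\hat\sigma_k+\beta\sum_kc_k^am_k,\qquad m_k=\sum_{l=1}^{k-1}\hat\sigma_l\hat\sigma_{k-l}.
$$
The sum $\sum_{k\le N}m_ke^{ikx}$ is a Fourier partial sum of $A_N^2$. By Lemma 3 and the logarithmic bound on the Lebesgue constant, its modulus is at most $\ell N^2$. Abel summation against the nonincreasing sequence $\gamma_k/k$ yields
$$
\Big|\sum_kc_k^am_k\Big|\le\ell\sum_k\frac{\gamma_k}k(2k-1)\le\ell K .
$$
This proves (6.6). Similarly, (4.2) and (6.4) give
$$
\int\psi_af_b'\,\mathrm d\sigma=-\beta Q\,\Xi_{ab}+O(\ell K). \tag{6.7}
$$

**Interpolation.** For $0\le u\le\pi/2$, let $V(u)$ have coordinates
$$
V_a(u)=U_a^\sigma\cos u+U_a\sin u+c\,\Sigma_\gamma(y,y').
$$
For good samples, the motion of the observation points $y,y'$ contributes $O(\ell K)$ to $\mathcal D_aV_b(u)$, by Lemma 3. Hence (6.7) gives
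$$
\mathcal D_aV_b(u)=-\beta Q\,\Xi_{ab}\cos u+O(\ell K). \tag{6.8}
$$

Let $\zeta$ be a standard Gaussian vector, and put $\Psi(v)=\mathbb P(v+\zeta/\log n\in A^{\varepsilon/2})$. Then
$$
\mathbf 1_A-O(n^{-\infty})\le\Psi\le\mathbf 1_{A^\varepsilon}+O(n^{-\infty}). \tag{6.9}
$$
Differentiating the Gaussian kernel and splitting according to whether $\|\zeta\|_\infty\le\log n$, we find
$$
|\partial_a\Psi|+|\partial_a\partial_b\Psi|\le\ell\,\Psi+O(n^{-\infty}).
$$

Set $\varphi(u)=\mathbb E\Psi(V(u))$. Apply (6.5) to $\partial_a\Psi(V(u))$, conditionally on the Gaussian field. By (6.6) and (6.8),
$$
\mathbb E[U_a^\sigma\,\partial_a\Psi]=\cos u\sum_b\mathbb E[\Xi_{ab}\,\partial_a\partial_b\Psi]+O(\ell K/n)\,\varphi(u)+O(n^{-\infty}).
$$
Gaussian integration by parts gives
$$
\mathbb E[U_a\,\partial_a\Psi]=\sin u\sum_b\mathbb E[\Xi_{ab}\,\partial_a\partial_b\Psi].
$$
The main terms therefore cancel in
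$$
\varphi'(u)=\sum_a\mathbb E\big[(U_a\cos u-U_a^\sigma\sin u)\,\partial_a\Psi\big].
$$
There are at most $2T$ coordinates, so $|\varphi'|\le(\ell K/n)\varphi+O(n^{-\infty})$. Since $\ell K/n\to0$, Gronwall's inequality gives
$$
\mathbb E\Psi(V^\sigma)=(1+o(1))\,\mathbb E\Psi(V)+O(n^{-\infty}).
$$
Together with (6.9), this proves both inequalities of the lemma. ∎
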